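\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ou}{\bar u}
\newcommand{\oT}{\overline T}
\newcommand{\ph}{\varphi}

\title{\bf A Direct Proof of Optimality Conditions for Discretized Free-Time Sweeping Processes over Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary optimality conditions of Cao, Khalil, Mordukhovich, Nguyen, Nguyen, and Pereira for discrete approximations of a free-time polyhedral sweeping process. The proof applies Fermat's rule to one penalty function. It uses no multiplier rule, coderivative, or constraint qualification. We assume a smooth drift, a locally Lipschitzian terminal cost, and inactive localization constraints. The original statement needs some corrections, and examples show that each of them is necessary.
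\end{abstract}

\section{Introduction and Problem Formulation}\label{sec:intro}

Moreau's \emph{sweeping process} \cite{moreau} describes a point that is kept inside a convex set by a reaction normal to the boundary. Adding a controlled drift leads to optimal control problems with discontinuous dynamics and implicit state constraints. Cao et al.\ \cite{source} studied the following \emph{free-time} problem $(P)$: minimize $\ph(x(T),T)$ over $T>0$, arcs $x\in W^{1,2}([0,T];\R^n)$, and measurable controls $u$ such that
\begin{equation}\label{P}
\dot x(t)\in-N(x(t);C)+g(x(t),u(t)),\quad u(t)\in U\subset\R^d\quad\text{a.e.},\qquad x(0)=x_0\in C.
\end{equation}
Here $C:=\{x\mid Ax\le c\}$, the matrix $A$ has rows $x^1_*,\dots,x^s_*$, and $N(x;C)$ is the normal cone of convex analysis, which is empty for $x\notin C$. Beyond the final time, arcs are extended as constants and controls as measurable $U$-valued functions.

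\begin{definition}\label{def:min}
A feasible triple $(\ox(\cdot),\ou(\cdot),\oT)$ is a \emph{$W^{1,2}\times L^2$-local minimizer} of $(P)$ if, for some $\epsilon>0$, no feasible triple with
\[
\int_0^{\oT}\big(\|\dot x(t)-\dot\ox(t)\|^2+\|u(t)-\ou(t)\|^2\big)\,dt+(T-\oT)^2<\epsilon
\]
has a smaller cost.
\end{definition}

The \emph{method of discrete approximations} \cite{m95,Mord} associates finite-dimensional problems $(P_k)$ with such a minimizer. The main theorem of \cite{source} gives necessary optimality conditions for $(P_k)$. Its proof rests on two substantial results: a multiplier rule for nonsmooth programs with many geometric constraints \cite[Theorem~5.21]{Mord}, and a second-order (coderivative) calculation for the normal cone mapping of $C$ \cite[Theorem~5.1]{cmn}. The same scheme underlies the later free-time results for moving polyhedra \cite{cmnn} and prox-regular sets \cite{cmnnt,cmnp}. A penalization approach to the continuous-time problem, under constraint qualifications, is developed in \cite{bbr}.

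We prove the conditions for $(P_k)$ without either of those two results. The idea is to store the reaction of each face of $C$ and the slack of that face as the positive and negative parts of one real variable. After the dynamics are penalized, the two one-sided derivatives in this variable give all the sign conditions previously read off the coderivative. The proof needs none of the independence assumptions that \cite{source} places on the vectors $x^j_*$.

The statement printed in \cite{source} is not literally true. Theorem~\ref{main} contains all of its conclusions in corrected form, for $g$ smooth and $\ph$ Lipschitzian near a discrete solution at which the localization constraints are inactive. The changes are listed after the theorem.

The ingredients of our argument are known. Proving multiplier rules by a quadratic penalty is due to McShane \cite{mcshane}. The closest work is that of Kanzow and Schwartz \cite{ks}, who applied this method to complementarity constraints; see \cite{yz} for nonsmooth data. Their Fritz John conditions do not directly give the theorem, since their nontriviality counts the multipliers $\gamma_i$ of the state constraints. If the active vectors $x^j_*$ are linearly dependent, any $\gamma_i\ne0$ supported on them with $A^*\gamma_i=0$ satisfies those conditions. We therefore leave $\gamma_i$ out of the normalization and take the limit of $A^*\gamma_i$ alone, as in the theory of asymptotic stationarity \cite{mehlitz}. Another elementary treatment of complementarity constraints, for differentiable data under a constraint qualification, is due to Harder \cite{harder}. The splitting into positive and negative parts is that of Robinson's normal map \cite{robinson}. Our treatment of measurable data at the grid nodes adapts the essential values of \cite{clv}.

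Sections~\ref{sec:ass} and~\ref{sec:tools} collect the assumptions and the textbook facts that we use. Section~\ref{sec:noc} states the theorem, and Section~\ref{sec:proof} proves it. The examples of Section~\ref{sec:ex} justify the corrections and play no part in the proof. Section~\ref{sec:end} concludes.

\section{Standing Assumptions}\label{sec:ass}

We keep only the following part of the standing assumptions of \cite{source}:
\begin{itemize}
\item[(H1)] The set $U$ is nonempty and compact.
\item[(H2)] The mapping $g$ is bounded on bounded subsets of $\R^n\times U$.
\end{itemize}
For $x\in C$ put $I(x):=\{j\mid\la x^j_*,x\ra=c_j\}$. Farkas' lemma gives
\begin{equation}\label{farkas}
N(x;C)=\{A^*\eta\mid\eta\in\R^s_+,\ \eta_j=0\text{ for }j\notin I(x)\},
\end{equation}
where $^*$ denotes transposition.

Fix a local minimizer and a number $\epsilon$ as in Definition~\ref{def:min}, and write $r(t):=(\dot\ox(t),\ou(t))$. This function is essentially bounded. Indeed, for a.e.\ $t\in(0,\oT)$ the vector $\nu:=g(\ox(t),\ou(t))-\dot\ox(t)$ is normal to $C$ at $\ox(t)$, so $\la\nu,\ox(\cdot)\ra$ has a maximum at $t$. Hence $\la\nu,\dot\ox(t)\ra=0$ and $\|\dot\ox(t)\|\le\|g(\ox(t),\ou(t))\|$.

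Since $r$ is defined only almost everywhere, its values at single points need an interpretation. A \emph{limiting value} of $r$ at $t>0$ is a limit of averages of $r$ over intervals whose endpoints tend to $t$. Where $r$ is continuous, its only limiting value is $r(t)$.

\section{Tools of Variational Analysis}\label{sec:tools}

As in \cite{source}, $N(\cdot;\Omega)$ is the limiting normal cone to a closed set $\Omega$, and $\partial f$ is the limiting subdifferential of a locally Lipschitzian function $f$. We use three basic facts from \cite{rw}.
\begin{itemize}
\item[(F1)] \emph{Fermat's rule} \cite[6.12, 8.8, 10.1]{rw}. Let $\psi$ be $C^1$. If $x$ locally minimizes $\psi$ on $\Omega$, then $-\nabla\psi(x)\in N(x;\Omega)$. If $x$ locally minimizes $f+\psi$, then $-\nabla\psi(x)\in\partial f(x)$.
\item[(F2)] The mappings $N(\cdot;\Omega)$ and $\partial f$ have closed graphs, and $\partial f$ is locally bounded \cite[6.6, 8.7, 9.13]{rw}.
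\item[(F3)] A linear image of a polyhedral convex cone is closed \cite[3.55]{rw}.
\end{itemize}
For a vector $z$, we write $z^+:=\max(z,0)$ and $z^-:=\max(-z,0)$ componentwise.

\section{Necessary Optimality Conditions}\label{sec:noc}

The number $k\ge1$ is fixed, and we omit it as a superscript. Consider grids $0=t_0<\dots<t_k=T$ with steps $h_i:=t_{i+1}-t_i$. The steps may be either uniform or free decision variables; the theorem covers both conventions. Put
\[
y_i:=\frac{x_{i+1}-x_i}{h_i},\qquad v_i:=(y_i,u_i),\qquad L:=\sum_{i=0}^{k-1}\int_{t_i}^{t_{i+1}}\|v_i-r(t)\|^2\,dt.
\]
Problem $(P_k)$ is to minimize $J:=\ph(x_k,T)+(T-\oT)^2+L$, with $x_0$ given, subject to
\begin{equation}\label{dyn}
g(x_i,u_i)-y_i\in N(x_i;C),\quad u_i\in U_i\quad(0\le i<k),\qquad x_k\in C,
\end{equation}
and to the \emph{localization constraints}
\begin{equation}\label{loc}
L\le\epsilon,\qquad|T-\oT|\le\epsilon,\qquad\|(x_i,u_i)-(\ox(t_i),\ou(t_i))\|\le\epsilon\quad(0\le i<k).
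\end{equation}
Here $U_i:=U$ for $i\ge1$, and $U_0:=\{\ou(0)\}$ as in \cite{source}. The theorem and its proof apply equally to $U_0:=U$. We call \eqref{loc} \emph{inactive} at a point if it holds on a neighborhood of that point.

Bars mark the quantities belonging to a discrete solution, and $\nabla_xg_i$, $\nabla_ug_i$ are the partial Jacobians of $g$ at $(\ox_i,\ou_i)$.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. Let $((\ox_i),(\ou_i),\oT_k)$ be a local optimal solution to $(P_k)$ at which \eqref{loc} is inactive. Suppose that $g$ is $C^1$ near each $(\ox_i,\ou_i)$ and that $\ph$ is Lipschitzian near $(\ox_k,\oT_k)$. Then there are
\[
\mu_0\ge0,\qquad p_i\in\R^n,\ \eta_i\in\R^s_+\ \ (0\le i\le k),\qquad q_i\in\R^d,\ \gamma_i\in\R^s\ \ (0\le i<k),
\]
and limiting values $r_i$ of $r$ at $\bar t_i$ $(1\le i\le k)$ such that, with $r_0:=0$ and
\begin{gather}
\xi_i=(\xi_{iy},\xi_{iu}):=2\int_{\bar t_i}^{\bar t_{i+1}}(\bar v_i-r(t))\,dt,\qquad
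\varrho:=\sum_{i=0}^{k-1}\Big[\frac ik\|\bar v_i-r_i\|^2-\frac{i+1}k\|\bar v_i-r_{i+1}\|^2\Big],\label{xi}\\
w_i:=p_{i+1}-\frac{\mu_0\xi_{iy}}{\bar h_i},\qquad
H:=\frac1k\sum_{i=0}^{k-1}\la p_{i+1},\bar y_i\ra,\qquad
\mathcal I_i:=\{j\in I(\ox_i)\mid\la x^j_*,w_i\ra\ge0\},\label{w}
\end{gather}
the following hold for $0\le i<k$ and $1\le j\le s$.
\begin{enumerate}
\item {\sc Nontriviality.} We have $\mu_0+\|\eta_k\|+\sum_{i=0}^{k-1}\|p_i\|>0$. If every $\nabla_ug_i$ has rank $n$, then also $\mu_0+\|q\|>0$.
\item {\sc Primal-dual dynamics.}
\begin{gather}
-\bar y_i+g(\ox_i,\ou_i)=\sum_{j\in I(\ox_i)}\eta_{ij}x^j_*,\label{primal}\\
\frac{p_{i+1}-p_i}{\bar h_i}=-\nabla_xg_i^*w_i+\sum_{j\in\mathcal I_i}\gamma_{ij}x^j_*,\label{adj}\\
\big(-p_k-A^*\eta_k,\ H+2\mu_0(\oT-\oT_k)+\mu_0\varrho\big)\in\partial(\mu_0\ph)(\ox_k,\oT_k).\label{trans}
\end{gather}
\item {\sc Local maximum principle.}
\begin{equation}\label{max}
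q_i=\bar h_i\nabla_ug_i^*w_i-\mu_0\xi_{iu}\in N(\ou_i;U_i).
\end{equation}
In particular, $\ou_i$ maximizes $\la q_i,\cdot\ra$ over $U_i$ if this set is convex.
\item {\sc Complementary slackness.}
\begin{gather}
j\notin I(\ox_i)\Longrightarrow\eta_{ij}=0,\qquad j\notin I(\ox_k)\Longrightarrow\eta_{kj}=0,\label{cs1}\\
j\notin\mathcal I_i\Longrightarrow\gamma_{ij}=0,\qquad
\la x^j_*,w_i\ra>0\Longrightarrow\gamma_{ij}\ge0,\qquad
\eta_{ij}>0\Longrightarrow\la x^j_*,w_i\ra=0.\label{cs2}
\end{gather}
\end{enumerate}
\end{theorem}

The two nontriviality conditions imply those of \cite{source}, which contain additional nonnegative terms. Positive linear independence is not assumed, and the last implication in \eqref{cs2} does not require linear independence. The statement in \cite{source} uses the Jacobians of $g$ without a smoothness hypothesis, so we have made one explicit. The remaining differences are the following corrections. Section~\ref{sec:ex} shows that the theorem becomes false if any one of them is undone.
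\begin{itemize}
\item[(a)] The vector $\xi_i$ carries the factor $2$ produced by differentiating a square.
\item[(b)] The products $\la x^j_*,w_i\ra$ are compared with $0$. The index sets $I_0$ and $I_>$ of \cite{source} compare them with $c_j$.
\item[(c)] The vector $q_0$ is normal to $U_0$. It is normal to $U$ if the constraint $u_0=\ou(0)$ is dropped, as it is in the proof outline of \cite{source}.
\item[(d)] The constraints \eqref{loc}, which have no multipliers in the conclusion, are inactive.
\item[(e)] The node values in $\varrho$ are limiting values. They equal the printed values $r(\bar t_i)$ wherever $r$ is continuous.
\item[(f)] ``Full rank'' means rank $n$.
\end{itemize}

\section{Proof of the Theorem}\label{sec:proof}

\noindent\textbf{Step 1: Penalization.}
By \eqref{farkas}, choose $\eta_0,\dots,\eta_{k-1}\in\R^s_+$ satisfying \eqref{primal} and the first part of \eqref{cs1}. Put $\bar z_i:=\eta_i+A\ox_i-c$, so that
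\begin{equation}\label{zbar}
\bar z_i^+=\eta_i,\qquad\bar z_i^-=c-A\ox_i.
\end{equation}
Our unknown is $Z:=(x_1,\dots,x_k,u_0,\dots,u_{k-1},z_0,\dots,z_{k-1},T)$ with $z_i\in\R^s$. We use the grid $t_i:=\bar t_i+\frac ik(T-\oT_k)$, which is admissible under either convention. Thus $h_i$, $y_i$, and $J$ are functions of $Z$. Define
\begin{gather*}
D_i:=y_i-g(x_i,u_i)+A^*z_i^+,\qquad B_i:=Ax_i-c+z_i^-,\\
E:=\|(Ax_k-c)^+\|^2+\sum_{i=0}^{k-1}\big(\|D_i\|^2+\|B_i\|^2\big),
\end{gather*}
and let $Q$ be the compact set $\{Z\mid\|Z-\bar Z\|\le\delta,\ u_i\in U_i\text{ for all }i\}$. We have $E(\bar Z)=0$. Conversely, $E=0$ implies \eqref{dyn} on $Q$, because $z_i^+$ and $z_i^-$ are nonnegative with disjoint supports. Take $\delta>0$ so small that on $Q$ the steps are positive, the assumptions on $g$ and $\ph$ apply, \eqref{loc} holds, and
\begin{equation}\label{opt}
E(Z)=0\Longrightarrow J(Z)\ge J(\bar Z).
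\end{equation}

The averages $r^m(t):=m\int_t^{t+1/m}r(\tau)\,d\tau$ are continuous and uniformly bounded, and they converge to $r$ a.e. Let $J^m$ be $J$ with $r^m$ in place of $r$. On $Q$, the difference $|J^m-J|$ is at most a constant times $\int_0^{\oT_k+\delta}\|r^m-r\|\,dt$, which tends to $0$. Let $Z^m$ minimize
\[
\Phi_m(Z):=J^m(Z)+\frac m2E(Z)+\|Z-\bar Z\|^2
\]
over $Q$. The inequality $\Phi_m(Z^m)\le\Phi_m(\bar Z)$ gives
\[
J(Z^m)+\frac m2E(Z^m)+\|Z^m-\bar Z\|^2\le J(\bar Z)+o(1).
\]
Hence every cluster point $Z$ of $(Z^m)$ satisfies $E(Z)=0$ and $J(Z)+\|Z-\bar Z\|^2\le J(\bar Z)$. By \eqref{opt}, $Z^m\to\bar Z$. In particular, $\|Z^m-\bar Z\|<\delta$ for large $m$.

\medskip\noindent\textbf{Step 2: Fermat's rule.}
From now on, unbarred primal quantities are evaluated at $Z^m$. Define $\xi^m_i$ and $\varrho^m$ by \eqref{xi}, with $v_i,t_i,r^m,r^m(t_i)$ in place of $\bar v_i,\bar t_i,r,r_i$. As a function of $(v,T)$, the integral term of $J^m$ is $C^1$ with partial derivatives $\xi_i^m$ and $-\varrho^m$. Set
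\[
w_i^m:=\frac{mD_i}{h_i},\qquad p^m_{i+1}:=w^m_i+\frac{\xi^m_{iy}}{h_i},\qquad
\gamma^m_i:=\frac{mB_i-2(z_i-\bar z_i)}{h_i},\qquad\eta^m_k:=m(Ax_k-c)^+.
\]
For fixed $z$, the function $\Phi_m-\ph$ is $C^1$ in the other variables. Its derivative with respect to the intermediate variable $y_i$ is $mD_i+\xi^m_{iy}=h_ip^m_{i+1}$, and $\partial y_i/\partial T=-y_i/(kh_i)$. Apply (F1) separately in $x_i$ $(1\le i<k)$, in $u_i$ $(0\le i<k)$, and in $(x_k,T)$. The chain rule gives
\begin{gather}
p^m_i-p^m_{i+1}-h_i\nabla_xg(x_i,u_i)^*w^m_i+h_iA^*\gamma^m_i=o(1),\label{mx}\\
h_i\nabla_ug(x_i,u_i)^*w^m_i-\xi^m_{iu}+o(1)\in N(u_i;U_i),\label{mu}\\
\Big(-p^m_k-A^*\eta^m_k,\ \frac1k\sum_{i=0}^{k-1}\la p^m_{i+1},y_i\ra+2(\oT-T)+\varrho^m\Big)+o(1)=:\zeta^m\in\partial\ph(x_k,T).\label{mT}
\end{gather}
Each $o(1)$ in this step is bounded by a fixed multiple of $\|Z^m-\bar Z\|$.

Next vary one scalar $z_{ij}$. The function $\Phi_m$ is smooth on each of the half-lines $z_{ij}\ge0$ and $z_{ij}\le0$. Its derivative at $Z^m$ is $h_i\la x^j_*,w^m_i\ra+o(1)$ along the first and $-h_i\gamma^m_{ij}$ along the second, whenever $Z^m$ lies on the half-line in question. Minimality therefore gives
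\begin{equation}\label{signs}
\begin{aligned}
z_{ij}>0&\ \Longrightarrow\ \la x^j_*,w^m_i\ra=o(1),\\
z_{ij}=0&\ \Longrightarrow\ \la x^j_*,w^m_i\ra\ge o(1)\ \text{ and }\ \gamma^m_{ij}\ge0,\\
z_{ij}<0&\ \Longrightarrow\ \gamma^m_{ij}=0.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: Passage to the limit.}
Along a subsequence, the sets $S_i^+,S_i^0,S_i^-$ of indices $j$ for which $z_{ij}$ is positive, zero, or negative do not depend on $m$. For large $m$, the vectors $\gamma_i^m$ and $\eta_k^m$ then lie, respectively, in the fixed polyhedral cones
\[
\Gamma_i:=\{\gamma\mid\gamma_j\ge0\text{ on }S_i^0,\ \gamma_j=0\text{ on }S_i^-\},\qquad
\Gamma_k:=\{\eta\in\R^s_+\mid\eta_j=0\text{ for }j\notin I(\ox_k)\}.
\]
Put $\mu^m:=(1+\sum_i\|w_i^m\|)^{-1}$. By boundedness and (F2), along a further subsequence,
\[
\mu^m\to\mu_0,\qquad\mu^mw_i^m\to w_i,\qquad r^m(t_i)\to r_i\ \ (i\ge1),\qquad\zeta^m\to\zeta\in\partial\ph(\ox_k,\oT_k).
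\]
Each $r_i$ is a limiting value of $r$ at $\bar t_i$, and
\begin{equation}\label{norm}
\mu_0+\sum_{i=0}^{k-1}\|w_i\|=1.
\end{equation}
Moreover, $\xi_i^m\to\xi_i$, $\varrho^m\to\varrho$, and $\mu^mp^m_{i+1}\to p_{i+1}:=w_i+\mu_0\xi_{iy}/\bar h_i$, in agreement with \eqref{w}.

Multiply \eqref{mx}--\eqref{mT} by $\mu^m\le1$. The terms $A^*(\mu^m\gamma^m_i)$ for $1\le i<k$ and $A^*(\mu^m\eta^m_k)$ converge, because all the other terms in their equations do. By (F3), their limits have the form $A^*\gamma_i$ and $A^*\eta_k$ with $\gamma_i\in\Gamma_i$ and $\eta_k\in\Gamma_k$. Complete the definitions by $\gamma_0:=0$ and $p_0:=p_1+\bar h_0\nabla_xg_0^*w_0$. Using (F2) and $\mu_0\zeta\in\partial(\mu_0\ph)(\ox_k,\oT_k)$, we obtain \eqref{trans}, \eqref{max}, and \eqref{cs1}. We also obtain \eqref{adj} with the sum taken over all $j$.

\medskip\noindent\textbf{Step 4: Slackness and nontriviality.}
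By \eqref{signs} and $\gamma_i\in\Gamma_i$,
\[
\la x^j_*,w_i\ra=0\ \text{ on }S_i^+,\qquad\la x^j_*,w_i\ra\ge0\text{ and }\gamma_{ij}\ge0\ \text{ on }S_i^0,\qquad\gamma_{ij}=0\ \text{ on }S_i^-.
\]
By \eqref{zbar} and $Z^m\to\bar Z$, we have $j\in S_i^+$ if $\eta_{ij}>0$, and $j\in S_i^-$ if $j\notin I(\ox_i)$. Hence $S_i^+\cup S_i^0\subset\mathcal I_i$, and all three implications in \eqref{cs2} follow. The first of them reduces the sum in \eqref{adj} to $\mathcal I_i$.

Finally, suppose that $\mu_0=0$. Then $w_i=p_{i+1}$, and by \eqref{norm} one of $p_1,\dots,p_k$ is nonzero. Since $p_k=-A^*\eta_k$ by \eqref{trans}, the first nontriviality condition holds. If every $\nabla_ug_i$ has rank $n$, then $q_i=\bar h_i\nabla_ug_i^*w_i\ne0$ whenever $w_i\ne0$, which gives the second. \qed

\begin{remark}
Two refinements need only a different smoothing in Step~1.

(i) If $\bar t_1,\dots,\bar t_k$ are Lebesgue points of $r$, one may take $r_i=r(\bar t_i)$. Indeed, $L$ is then differentiable in $(v,T)$ at the solution, with partial derivatives $\xi_i$ and $-\varrho$. A function differentiable at a point has a local $C^1$ majorant with the same value and gradient there \cite[8.5]{rw}. Use this majorant as the integral term of every $J^m$, and let $\xi_i^m$ and $-\varrho^m$ be its partial derivatives.

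(ii) Strict differentiability of $g$ at the points $(\ox_i,\ou_i)$ suffices. Near these points, replace $g$ in $\Phi_m$ by a mollification $g^m$ whose radius tends to $0$ and which satisfies $\|g^m-g\|\le1/m$. The penalty at $\bar Z$ is then $O(1/m)$, so Step~1 goes through. Strict differentiability gives $\nabla g^m(x_i,u_i)\to\nabla g(\ox_i,\ou_i)$, as Step~3 requires.
\end{remark}

\section{Examples Showing That the Corrections Are Needed}\label{sec:ex}

All the examples satisfy the standing assumptions of \cite{source} and use the uniform grid $h=T/k$. Except in Example~\ref{ex:loc}, the reference process is a global minimizer of $(P)$, and $\epsilon$ is taken so large that \eqref{loc} is inactive. The first four examples share the data
\[
n=d=s=1,\quad k=2,\quad g(x,u)=u,\quad U=[-2,2],\quad C=(-\infty,2],\quad x_0=0.
\]
For these data, if all $\ox_i<2$, then $\eta=\gamma=0$ and $p_0=p_1=p_2=-\mu_0\nabla_x\ph$. In that case even the nontriviality condition of \cite{source} forces $\mu_0>0$.

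\begin{example}[corrections (a) and (c)]
Let $\oT=2$ and $\ph=x^2+20|T-2|$. Let $\ou$ equal $1$ on $[0,\frac14)$, $-1$ on $[\frac14,\frac12)$, and $0$ afterwards. If $|h-1|\ge\frac12$, then $J\ge20$. Otherwise
\[
J=\big[h^2(1+u_1)^2+1+2h(1+u_1^2)\big]+4(h-1)^2+40|h-1|,
\]
and the $h$-derivative of the bracket lies in $[0,37]$. So the solution is $\bar h=1$, $\ou_1=-\frac13$, with $J=\frac{11}3$, $\ox_1=1$, and $\ox_2=\frac23$. If $\xi_i$ is defined with a factor $\kappa$ in place of $2$, then
\[
q_0=-\big(\tfrac43+2\kappa\big)\mu_0,\qquad q_1=\tfrac23(\kappa-2)\mu_0.
\]
Both controls are interior to $U$. Thus $q_1\in N(\ou_1;U)$ forces $\kappa=2$, and $q_0\notin N(\ou_0;U)$.
\end{example}

\begin{example}[correction (b)]
Let $\oT=6$ and $\ph=0$. Let $\ou$ equal $1$ on $[0,1)$ and $2$ afterwards, so that $\ox$ reaches the boundary at $t=\frac32$. Feasibility requires $x_1=h\le2$, and then $J\ge(2h-6)^2+2(h-1)^+\ge6$. Equality holds for $\bar h=2$, $\ou_1=2$, $\bar y_1=0$. Here $\eta_1=2$, so $w_1=0$. Since $\xi_1=0$, we get $p_2=\eta_2=0$. With the threshold $c_1=2$, the set $\mathcal I_1$ would be empty, giving $p=0$ and $H=0$. As $\varrho=-1$, the time component of \eqref{trans} would read $3\mu_0=0$. Then $\mu_0$, $p$, $q$, and $\eta_2$ would all vanish.
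\end{example}

\begin{example}[correction (d)]\label{ex:loc}
Let $\ou=0$, $\oT=2$, $\ph=-9(T-4)^+$, and $\epsilon=4$. Definition~\ref{def:min} is satisfied. Problem $(P_2)$ is solved by zero states and controls with $\oT_2=6$, where the constraint $|T-\oT|\le\epsilon$ is active. Since $H=\varrho=0$, condition \eqref{trans} reads $-8\mu_0=-9\mu_0$, which contradicts $\mu_0>0$.
\end{example}

\begin{example}[correction (e)]
Let $\oT=2$ and $\ph=0$. Let $\ou$ equal $1$ on $[0,1)$ and $0$ afterwards. The solution $\bar h=1$, $\ou_1=0$ has cost $0$, and \eqref{trans} requires
\[
\varrho=\tfrac12\big(\|r_1\|^2-\|(1,1)-r_1\|^2\big)=0.
\]
This holds for the limiting value $r_1=(\frac12,\frac12)$ and fails for both one-sided values of $r$ at $t=1$.
\end{example}

\begin{example}[correction (f)]
Let $n=2$, $d=1$, $k=3$, $x=(a,b)$, $x_0=0$, $U=\{0\}$, $C=\{b\le2\}$, and $g=(u,f(b))$. Here $f$ is smooth, positive, bounded, and Lipschitzian, with
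\[
f(0)=f(1)=1,\qquad f'(0)=-1,\qquad f'(1)=-2,\qquad f''(1)=6.
\]
The matrix $\nabla_ug$ has full column rank. For $h$ near $1$ we have $b_1=h$ and
\[
b_2=h(1+f(h))=2+(h-1)^2+o((h-1)^2).
\]
So $T=3$ is an isolated feasible time. Fix $\oT>3$ close to $3$, and let $\ph=K(T-\oT)^2$. For all large $K$, the solution has $\bar h=1$ and $(b_1,b_2,b_3)=(1,2,2)$. The value $b_3=2$ is optimal because the second component of $\dot\ox$ is nonnegative.

The first components of all $p_i$ and $w_i$ vanish, so $q=0$. For the second components, $\eta_2=f(2)>0$ gives $w_2=0$, while \eqref{adj} gives $p_1+p_2=2\mu_0\xi_{1y}$ and $p_0=\mu_0\xi_{0y}$. The time component of \eqref{trans} becomes
\[
\mu_0\big[\tfrac23\xi_{1y}+\varrho+2(1+K)(\oT-3)\big]=0.
\]
For large $K$ this forces $\mu_0=0$, and then $p_0=p_3=0$ and $\eta_3=0$. Hence the enhanced nontriviality condition $\mu_0+\|\eta_k\|+\|p_0\|+\|q\|\ne0$ of \cite{source} fails.
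\end{example}

\section{Concluding Remarks}\label{sec:end}

Under the hypotheses of Theorem~\ref{main}, the optimality system for $(P_k)$ is a normalized limit of the first-order conditions for one penalty function. The one-variable test \eqref{signs} replaces the second-order calculation, and the closedness of polyhedral cones replaces the constraint qualification. The argument concerns a fixed $k$. It does not address the convergence of discrete solutions as $k\to\infty$ or optimality conditions for $(P)$ itself; for those questions see \cite{cmnn,cmnp,bbr}.

\begin{thebibliography}{99}\small
\bibitem{bbr} P. Bettiol, P. Bruneau, and J. Rouot, Necessary conditions for free end-time sweeping process problems, arXiv:2610.09750, 2026.
\bibitem{source} T. H. Cao, N. T. Khalil, B. S. Mordukhovich, D. Nguyen, T. Nguyen, and F. L. Pereira, Optimization of controlled free-time sweeping processes with applications to marine surface vehicle modeling, arXiv:2105.03490, 2021.
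\bibitem{cmnnt} T. H. Cao, B. S. Mordukhovich, D. Nguyen, T. Nguyen, and N. N. Thieu, Optimal control of nonconvex sweeping processes with variable time via finite-difference approximations, arXiv:2503.00667, 2025.
\bibitem{cmnp} T. H. Cao, B. S. Mordukhovich, T. Nguyen, and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327, 2026.
\bibitem{clv} F. H. Clarke, P. D. Loewen, and R. B. Vinter, Differential inclusions with free time, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 5 (1988), 573--593.
\bibitem{cmn} G. Colombo, B. S. Mordukhovich, and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, arXiv:1808.04041, 2018.
\bibitem{cmnn} G. Colombo, B. S. Mordukhovich, D. Nguyen, and T. Nguyen, Discrete approximations and optimality conditions for controlled free-time sweeping processes, arXiv:2310.10782, 2023.
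\bibitem{harder} F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, arXiv:2011.04474, 2020.
\bibitem{ks} C. Kanzow and A. Schwartz, Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results, \emph{SIAM J. Optim.} 20 (2010), 2730--2753.
\bibitem{mcshane} E. J. McShane, The Lagrange multiplier rule, \emph{Amer. Math. Monthly} 80 (1973), 922--925.
\bibitem{mehlitz} P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, arXiv:2006.09734, 2020.
\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, \emph{SIAM J. Control Optim.} 33 (1995), 882--915.
\bibitem{Mord} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation, I and II}, Springer, 2006.
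\bibitem{moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations} 26 (1977), 347--374.
\bibitem{robinson} S. M. Robinson, Normal maps induced by linear transformations, \emph{Math. Oper. Res.} 17 (1992), 691--714.
\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{yz} J. J. Ye and J. Zhang, Enhanced Karush--Kuhn--Tucker conditions for mathematical programs with equilibrium constraints, \emph{J. Optim. Theory Appl.} 163 (2014), 777--794.
\end{thebibliography}

\end{document}
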